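\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fm}{\mathfrak{m}}

\begin{document}
\title{\textbf{The detection boundary for $T$-dependence\\ of trawl processes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A trawl process is $T$-dependent precisely when its trawl function $a$ vanishes at $T$. We determine how small a violation of this property can be detected from $n$ observations with spacing $\Delta_n\to0$, when $n\Delta_n\to\infty$ and $n\Delta_n^3$ is bounded. The trawl function is Lipschitz with $a(0)=1$, and the violation is measured by $a(T)-a(T')$ for a fixed $T'>T$. No moment or memory conditions are imposed. As long as it is not smaller than $\Delta_n$, the minimax detection boundary is $(n\Delta_n)^{-1/2}$ for Gaussian L\'evy seeds and $(n\Delta_n)^{-1}$ for seeds with a finite, non-zero L\'evy measure. For pure-jump seeds whose small jumps are stable-like with known index $\beta\in(0,2)$, it equals, up to a factor $n^{\mathrm{o}(1)}$,
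\[
\big(n\Delta_n^{\beta/(1+\beta)}\big)^{-1/(1+\kappa)},\qquad \kappa=\frac{\beta\max\{1/2,\,1-\beta\}}{(1+\beta)^2}.
\]
We obtain the boundary to the same precision when such a seed also has a Gaussian component.
\end{abstract}

\section{Introduction}

A trawl process $X_t=L(A_t)$ records the mass that a L\'evy basis $L$ assigns to a set $A_t$ moving through the plane. The shape of the set is given by a non-increasing \textit{trawl function} $a$. When $a(0)=1$, one may think of $X$ as a superposition of shocks, each of which stays in the system for a random lifetime with survival function $a$. The law of the shocks and the law of the lifetimes can be chosen separately, which accounts for the use of these models in finance and elsewhere (\cite{BNBV18,BNLSV14}).

Non-parametric inference for $a$ was initiated by Sauri and Veraart \cite{SV}. From the sample $(X_{i\Delta_n})_{i=0}^n$ they estimate $a(t)$ at the rate $\sqrt{n\Delta_n}$ by differencing the sample autocovariance. Sauri \cite{Sauri} obtains the same rate for non-linear functionals of $a$ and applies it to a basic specification question: does the dependence of $X$ end after a given time $T$? He shows that $T$-dependence amounts to $a(T)=0$ and constructs a statistic which, under moment conditions, separates this hypothesis from a fixed alternative regardless of its memory. The calibration of that statistic under the null is left open in \cite{Sauri}, and alternatives approaching the null are not considered. The limit theorems in \cite{Sauri,SV} suggest that violations of size $(n\Delta_n)^{-1/2}$ are the smallest that can be seen. We show that this is so only for Gaussian trawls, and we find the correct size for the main classes of seeds with jumps.

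Our tests use the fact that a jump of $L$ appears twice in the path of $X$, with opposite signs. Pairing unlabelled arrivals and departures is a classical theme for the $M/G/\infty$ queue, which is the trawl process with a Poisson seed; see \cite{Brown,GW}. Minimax estimation for that queue is studied in \cite{Gold}, with lower bounds for a Gaussian surrogate. The broken sample problem (\cite{BH,JWX}) is also related. In our setting the sizes of the jumps act as labels, and these labels are blurred by the other jumps of the same process. For high-frequency tests of whether jumps are present at all we refer to \cite{NS}.

\subsection*{Main contributions}

We test $a(T)=0$ against $a(T)-a(T')\geq\rho$, uniformly over a Lipschitz class of trawl functions, and look for the smallest $\rho$ at which both error probabilities can vanish. Under an in-fill and long-span scheme with $n\Delta_n^3$ bounded, the answer is as follows, provided that the entry in the table is at least $\Delta_n$.

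\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
L\'evy seed & Detection boundary\\
\hline
Gaussian & $(n\Delta_n)^{-1/2}$\\
Finite, non-zero L\'evy measure & $(n\Delta_n)^{-1}$\\
Pure-jump, stable-like of index $\beta\in(0,2)$ & $(n\Delta_n^{\beta/(1+\beta)})^{-1/(1+\kappa)}\,n^{\mathrm{o}(1)}$\\
Gaussian plus stable-like of index $\beta\leq1$ & $(n\Delta_n^{(2+\beta)/(2+2\beta)})^{-1}\,n^{\mathrm{o}(1)}$\\
\hline
\end{tabular}
\end{center}

Here $\kappa$ is as in the abstract. The last two rows are cases of our main result, Theorem \ref{thm:main}, which also covers a Gaussian component together with $\beta>1$. As an illustration, let the span $n\Delta_n$ grow like $\log n$, so that the rate in \cite{Sauri,SV} is $\sqrt{\log n}$. The boundary is then $n^{-4/9+\mathrm{o}(1)}$ for a normal inverse Gaussian seed and $n^{-3/5+\mathrm{o}(1)}$ for an inverse Gaussian seed.

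The exponent $\kappa$ reflects how often several short-lived jumps imitate one long-lived jump. The most likely imitation changes at $\beta=1/2$. For the upper bound we remove matching increments at successively coarser scales and search the remainder. This is a discretised form of the greedy matching of \cite{HPPS}, and its analysis uses descending chains in the spirit of \cite{DL}. For the lower bound we rewire each long-lived jump into short-lived ones, an idea akin to the use of augmenting paths in planted matching problems (\cite{DWXY}).

\subsection*{Outline of the paper}

Section 2 fixes the model and recalls two facts on Poisson processes. Section 3 states the results and defines the tests. The proofs are given in Section 4, except for one smoothing estimate, which is proved in the appendix.

\section{Preliminaries}

Let $L$ be a homogeneous L\'evy basis on $\R^2$. Thus $L$ is an independently scattered random measure with $\E\exp(\mathbf{i}zL(B))=\exp(\mathrm{Leb}(B)\psi(z))$, where
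\[
\psi(z)=\mathbf{i}z\gamma-\tfrac12b^2z^2+\int(e^{\mathbf{i}zx}-1-\mathbf{i}zx\mathbf{1}_{|x|\leq1})\nu(\dd x).
\]
The law with triplet $(\gamma,b,\nu)$ is the \textit{L\'evy seed}. It is fixed and non-degenerate throughout. The trawl process with trawl function $a$ is
\[
X_t=L(A+(t,0)),\qquad A=\{(r,y):r\leq0,\ 0\leq y\leq a(-r)\}.
\]
Replacing $(a,\psi)$ by $(a/c,c\psi)$ does not change the law of $X$, so we normalise $a(0)=1$. We fix $0<T<T'$ and $M>1/T$, and let $\mathfrak{A}$ be the class of integrable functions
\[
a(s)=\int_s^\infty\phi(y)\dd y,\qquad 0\leq\phi\leq M,\qquad a(0)=1.
\]
The law of $X$ is denoted by $\PP_a$.

Let $\Pi$ be a Poisson process with $\sigma$-finite intensity $\mu$. For non-negative or integrable $F$, the Mecke formula \cite[Theorem 4.4]{LP} states that
\begin{equation}\label{mecke}
\E\sum_{z_1,\dots,z_p\in\Pi}^{\neq}F(z_1,\dots,z_p;\Pi)=\int\E F\Big(z_1,\dots,z_p;\Pi+\sum_l\delta_{z_l}\Big)\dd\mu^{\otimes p},
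\end{equation}
where the sum is over distinct points. For square integrable $F(\Pi)$, the Poincar\'e inequality \cite[Theorem 18.7]{LP} states that
\begin{equation}\label{poincare}
\mathrm{Var}\,F(\Pi)\leq\int\E[(F(\Pi+\delta_z)-F(\Pi))^2]\mu(\dd z).
\end{equation}

\section{Testing $T$-dependence of trawl processes}

We observe $(X_{i\Delta_n})_{i=0}^n$ and put
\[
S_n:=n\Delta_n;\quad Y_k:=X_{k\Delta_n}-X_{(k-1)\Delta_n};\quad m:=\lceil T/\Delta_n\rceil;\quad m':=\lceil T'/\Delta_n\rceil.
\]
Two indices $j,k\in\{1,\dots,n\}$ are called \textit{neighbours} if $0<|j-k|\leq m$. The following sampling scheme is assumed in the rest of the paper.

\begin{assumption}\label{as:scheme}
As $n\to\infty$, $\Delta_n\to0$, $S_n\to\infty$ and $n\Delta_n^3=\mathrm{O}(1)$.
\end{assumption}

By \cite[Proposition 1]{Sauri}, $X$ is $T$-dependent if, and only if, $a(T)=0$. We therefore consider the hypotheses
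\[
\mathcal{H}_0=\{a\in\mathfrak{A}:a(T)=0\};\qquad\mathcal{H}_1(\rho)=\{a\in\mathfrak{A}:a(T)-a(T')\geq\rho\}.
\]
The alternative places no restriction on the decay of $a$ beyond $T'$. As is customary in minimax testing (\cite{IS}), the difficulty of the problem is measured by
\[
\mathcal{R}_n(\rho):=\inf_{\varphi}\Big\{\sup_{a\in\mathcal{H}_0}\PP_a(\varphi=1)+\sup_{a\in\mathcal{H}_1(\rho)}\PP_a(\varphi=0)\Big\}.
\]
The infimum is over all tests based on the sample, including those that use the seed. The value $\mathcal{R}_n=1$ is achieved by ignoring the data.

\subsection{Gaussian seeds and seeds of finite activity}

Under $\mathcal{H}_0$, a large jump is reversed within time $T$. Hence, for a fixed $u>0$, the count
\[
O_n:=\#\{m<k\leq n-m:\ |Y_k|>2u,\text{ and }|Y_j|\leq u\text{ for all neighbours }j\text{ of }k\}
\]
should be small.

\begin{theorem}\label{thm:finite}
The following holds:
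\begin{enumerate}
\item If $\nu=0$, then $\mathcal{R}_n(\rho_n)\to0$ when $\sqrt{S_n}\rho_n\to\infty$, and $\mathcal{R}_n(\rho_n)\to1$ when $\sqrt{S_n}\rho_n\to0$.
\item Let the seed be arbitrary with $\nu(|x|>3u)>0$. Suppose that $k_n/(n\Delta_n^2)\to\infty$ and $S_n\rho_n/(1+k_n)\to\infty$. Then
\[
\sup_{a\in\mathcal{H}_0}\PP_a(O_n>k_n)+\sup_{a\in\mathfrak{A}:\,a(T)\geq\rho_n}\PP_a(O_n\leq k_n)\to0.
\]
In particular, $\mathcal{R}_n(\rho_n)\to0$ when $\rho_n/(S_n^{-1}+\Delta_n)\to\infty$.
\item If $\nu(\R)<\infty$ and $S_n\rho_n\to0$, then $\mathcal{R}_n(\rho_n)\to1$.
\end{enumerate}
\end{theorem}

When $n\Delta_n^2\to0$ we may take $k_n=1/2$, so that a single unreversed increment leads to rejection.

\subsection{Seeds with stable-like small jumps}

With infinitely many small jumps one can do much better. We work under the next condition, which includes stable, tempered stable, inverse Gaussian and normal inverse Gaussian seeds.

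\begin{assumption}\label{as:seed}
There are $\beta\in(0,2)$ and $c_0,C_0>0$ such that $\nu$ has a density $f(x)\leq C_0(1\lor|x|^{-1-\beta})$. Moreover, $f(x)\geq c_0|x|^{-1-\beta}$ on one of the intervals $(0,1]$ and $[-1,0)$. On the other one, $f$ satisfies the same lower bound or vanishes.
\end{assumption}

Let $\epsilon_n:=\Delta_n^{1/\beta}$ if $b=0$, and $\epsilon_n:=\Delta_n^{1/2}$ if $b>0$. This is the typical size of an increment. Set
\[
K_n:=\epsilon_n^{-\beta/(1+\beta)};\quad q_n:=\Delta_n\epsilon_n^{-\beta}\leq1;\quad\fm:=\max\{1/2,1-\beta\};\quad\kappa:=\frac{\beta\fm}{(1+\beta)^2},
\]
and
\begin{equation}\label{boundary}
\rho_n^*:=\max\Big\{\frac{1}{S_nK_n},\ \Big(\frac{q_n^{2\kappa}}{S_nK_n}\Big)^{1/(1+\kappa)}\Big\}.
\end{equation}

\begin{theorem}\label{thm:main}
Let Assumption \ref{as:seed} hold. Then, for every sufficiently small $\eta>0$:
\begin{enumerate}
\item $\mathcal{R}_n(n^{\eta}(\rho_n^*\lor\Delta_n))\to0$. This is achieved by the test of Section \ref{sec:test}, which depends on the seed only through $\beta$ and through whether $b>0$.
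\item If $\rho_n^*\geq\Delta_n$ for all large $n$, then $\mathcal{R}_n(n^{-\eta}\rho_n^*)\to1$.
\end{enumerate}
\end{theorem}

If $b=0$, then $q_n=1$ and the second term in \eqref{boundary} is the larger one. If $b>0$, $\beta\leq1$ and $\rho_n^*\geq\Delta_n$, the first term is the larger one. This gives the table in the introduction.

The next result shows that the term $\Delta_n$ cannot be dropped in general. It also shows that for seeds of gamma type this is the only term that remains.

\begin{proposition}\label{prop:grid}
The following holds:
\begin{enumerate}
\item If the distance from $T/\Delta_n$ to $\mathbb{Z}$ is bounded away from zero, there is $c>0$ such that $\mathcal{R}_n(c\Delta_n)=1$ for every seed and all large $n$.
\item If $b=0$ and the bounds of Assumption \ref{as:seed} hold with $\beta=0$, then $\mathcal{R}_n((2M+1)\Delta_n)\to0$.
\end{enumerate}
\end{proposition}

\begin{remark}
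We record what is not settled here.
\begin{enumerate}
\item Theorem \ref{thm:main} gives the exponent of the boundary, but not its logarithmic factors or its constant. The numerical constants in the test below are chosen for the proof and not for use in finite samples.
\item If the rate in the table falls below $\Delta_n$ and $T/\Delta_n$ is close to an integer, we do not claim that $\Delta_n$ is optimal.
\item Part 2 of Theorem \ref{thm:finite} applies to every $a$ with $a(T)\geq\rho_n$. In contrast, part 1 of Theorem \ref{thm:main} uses that the excess is present on $(T,T']$.
\end{enumerate}
\end{remark}

\subsection{A test attaining the boundary}\label{sec:test}

From now on we often drop the index $n$. For $u>0$ define
\[
N(u):=Su^{-\beta};\qquad\lambda(u):=\epsilon u^{-1-\beta};\qquad\pi(u):=q^2\lambda(u)^{(1+\beta)/\fm}.
\]
Informally, $N(u)$ is the number of jumps of size about $u$ in the sample, and $\lambda(u)$ is the number per unit time whose size is within $\epsilon$ of a given one. The quantity $\pi(u)$ will turn out to be the proportion of these jumps that look long-lived under $\mathcal{H}_0$. Let $u_*:=\epsilon^{1/(1+\beta)}=\epsilon K$, so that $\lambda(u_*)=1$, and let
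\[
u_c:=\min\{u\geq u_*:N(u)\pi(u)\leq1\}.
\]
Since $N(u)=SK(\pi(u)/q^2)^{\kappa}$, we have $\rho^*=1/N(u_c)$.

If $\rho^*<\Delta$, we first discard observations from the end of the sample until $\rho^*\geq\Delta$. The shortened sample has $\rho^*\leq2\Delta$, and its span is at least $1/(2K\Delta)\to\infty$. It is therefore enough to define and study the test when $\rho^*\geq\Delta$.

Put $\zeta:=n^{\eta/101}$, $u:=\zeta^{50}u_c$, $\lambda:=\lambda(u)$ and $N:=N(u)$. Let $R$ be the largest integer such that $\lambda\zeta^{R\max\{\beta,1-\beta\}}\leq\zeta^{-6}$. For $0\leq r\leq R$, set
\[
h_r:=\epsilon\zeta^r;\qquad\varpi_r:=\zeta^{-r\beta};\qquad D_r:=\frac{\epsilon}{\zeta^3\lambda\varpi_r}.
\]
Starting from $U_0:=\{1,\dots,n\}$, we remove matching increments in stages $r=1,\dots,R$:
\[
U_r:=\{k\in U_{r-1}:\ |Y_j+Y_k|>h_r\text{ for all neighbours }j\in U_{r-1}\text{ of }k\}.
\]
An index $k$ is \textit{lonely} if $|Y_j+Y_k|>D_r$ for all $0\leq r\leq R$ and all neighbours $j\in U_r$ of $k$. It is \textit{interior} if $(2R+4)m<k\leq n-(2R+4)m$. Let $\mathcal{K}$ be the set of interior $k$ with $u\leq|Y_k|\leq2u$. The test rejects $\mathcal{H}_0$ if at least one of the following occurs:
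\begin{itemize}
\item[(A)] There are lonely $i,j\in\mathcal{K}$ with $m<|i-j|\leq m'$ and $|Y_i+Y_j|\leq h_1$.
\item[(B)] $\#(\mathcal{K}\cap U_r)>\zeta N\varpi_r$ for some $r\leq R$.
\end{itemize}
Criterion (A) detects individual long-lived jumps. Criterion (B) takes over when there are too many of them to be lonely.

\section{Proofs}

We first describe the sample in terms of a random graph. We then prove the upper bounds, and finally the lower bounds. We write $x\lesssim y$ if $x\leq Cy$ for all large $n$, where $C$ may depend on the seed, on $T,T',M,\eta$ and on the sampling scheme, but not on $a\in\mathfrak{A}$. Under Assumption \ref{as:seed} we suppose, after replacing $X$ by $-X$ if necessary, that the lower bound on $f$ holds on $(0,1]$.

\subsection{Preliminary estimates and decompositions}

For integers $i<j$, let the \textit{cell} $(i,j)$ consist of the points of the plane that enter the trawl set during $((i-1)\Delta,i\Delta]$ and leave it during $((j-1)\Delta,j\Delta]$. Its area $w_{j-i}$ satisfies
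\begin{equation}\label{areas}
w_l=\int_{(l-1)\Delta}^{l\Delta}[a(s)-a(s+\Delta)]\dd s,\qquad\sum_{l>k}w_l=\int_{k\Delta}^{(k+1)\Delta}a(s)\dd s\leq\Delta.
\end{equation}
If $\xi_{ij}$ denotes the value of $L$ on this cell, then
\[
X_{k\Delta}=\sum_{i\leq k<j}\xi_{ij};\qquad Y_k=\sum_{j>k}\xi_{kj}-\sum_{i<k}\xi_{ik}.
\]
A jump of $L$ of size $x$ in the cell $(i,j)$ is written $(i,j,x)$. We say that it is born at $i$ and dies at $j$, and we view it as an edge between these two vertices. The jumps form a Poisson process with intensity $w_{j-i}\nu(\dd x)$. A jump is \textit{long} if $j-i>m$. Put
\[
\alpha:=\frac1\Delta\sum_{l>m}w_l\geq a(T)-2M\Delta;\qquad\alpha':=\frac1\Delta\sum_{m<l\leq m'}w_l\geq a(T)-a(T')-2M\Delta.
\]
Under $\mathcal{H}_0$ we have $\alpha=0$.

Given $v>0$, call a jump \textit{visible} if $|x|>v$. Let $V_k$ be the sum of the visible jumps born at $k$ minus the sum of those dying at $k$. Births and deaths at $k$ come from sets of equal area, so $Y_k-V_k$ is symmetric and infinitely divisible, with jumps bounded by $v$. Chernoff's bound gives, for $y,z>0$,
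\begin{equation}\label{noise}
\PP(|Y_k-V_k|>y)\leq2\exp\Big\{-\frac{zy}{v}+\frac{2\Delta e^z}{v^2}\Big(b^2+\int_{|x|\leq v}x^2\nu(\dd x)\Big)\Big\}.
\end{equation}

We also need some relations between the scales of Section \ref{sec:test}.

\begin{lemma}\label{lem:scales}
Let $\rho^*\geq\Delta$ and put $\lambda_c:=\lambda(u_c)$. Then $K^{-\fm}\leq\lambda_c\leq1$, $u_c^{1+\beta}\leq u_*$ and $\rho^*\leq(SK)^{-1/2}$. If $u_c>u_*$, then $\rho^*=\pi(u_c)$, and either $b=0$ or $\beta>1$.
\end{lemma}

\begin{proof}
If $u_c=u_*$, then $\lambda_c=1$. Otherwise $N(u_c)\pi(u_c)=1$, so that $\Delta\leq\rho^*=\pi(u_c)<q^2$. When $b>0$ we have $q^2=\Delta^{2-\beta}$, and this forces $\beta>1$. In all cases it gives $\lambda_c^{-(1+\beta)/\fm}\leq q/\Delta=K^{1+\beta}$. Next, $u_c^{1+\beta}=\epsilon/\lambda_c\leq\epsilon K$. The bound on $\rho^*$ holds because $q\leq1$ and $\kappa\leq1$.
\end{proof}

\subsection{Proof of the upper bounds}

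\begin{proof}[Proof of the upper bounds in Theorem \ref{thm:finite}]
Let $\nu=0$ and consider
\[
W_n:=-\frac{1}{(n-m')\Delta}\sum_{k=1}^{n-m'}\sum_{l=m+1}^{m'}Y_kY_{k+l}.
\]
Its mean is $b^2\alpha'$. The covariance matrix of $(Y_k)$ has norm at most $4b^2\Delta$, so this Gaussian quadratic form has variance $\lesssim\Delta^2nm'/S^2\lesssim1/S$. Since $\Delta\lesssim S^{-1/2}$, the test $W_n>b^2\rho_n/2$ has vanishing errors when $\sqrt S\rho_n\to\infty$.

For part 2 take $v=u/10$. By \eqref{noise} with $z=\log(1/\Delta)$, we have $\max_k|Y_k-V_k|\leq u/2$ outside an event of probability $\mathrm{O}(n\Delta^5)=\mathrm{o}(1)$, which we discard.

Under $\mathcal{H}_0$, an index $k$ counted by $O_n$ is an end of a visible jump. This jump shares an end with another visible jump, for otherwise its other end would be a neighbour $j$ with $|Y_j|>u$. By \eqref{mecke} the expected number of such $k$ is $\mathrm{O}(n\Delta^2)$. Markov's inequality now bounds the level.

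Under the alternative, $O_n\geq O^*$, where $O^*$ counts the long jumps with $|x|>3u$ that are born in $(m,n-m]$ and have no end of another visible jump within distance $m$ of their birth. By \eqref{mecke}, $\E O^*\gtrsim S\alpha$. Adding one visible jump can increase $O^*$ by at most one, and only if that jump is long. It can decrease $O^*$ by at most four, and only if a long jump is born within distance $m$ of one of its ends, which has probability $\mathrm{O}(\alpha)$. Thus \eqref{poincare} gives $\mathrm{Var}\,O^*\lesssim S\alpha$. Since $\alpha\geq\rho_n/2$ for large $n$, Chebyshev's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of part 2 of Proposition \ref{prop:grid}]
Put $\epsilon:=\exp(-1/(\Delta\log S))$ and reject if $|Y_i|>\sqrt\epsilon$ and $|Y_i+Y_j|\leq\epsilon$ for some $i,j$ with $j-i>m$. Under $\mathcal{H}_0$, such $Y_i$ and $Y_j$ are independent. Take $v=\epsilon^{3/4}$ and $|y|>\sqrt\epsilon$. Use \eqref{noise} if there is no visible jump at $j$, and otherwise integrate over the size of one such jump by \eqref{mecke}. This gives $\PP(|Y_j+y|\leq\epsilon)\lesssim\epsilon^{1/4}$, so the level is $\mathrm{O}(n^2\epsilon^{1/4})=\mathrm{o}(1)$.

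Under the alternative $\alpha'\geq\Delta$. The number of long jumps with $x>2\sqrt\epsilon$ and both ends in the sample is then Poisson with mean $\gtrsim S/\log S$. Moreover $\PP(|Y_k|>\epsilon/2)\lesssim\Delta\log(1/\epsilon)\to0$. By \eqref{mecke} and Markov's inequality, all but a vanishing proportion of these jumps cause rejection.
\end{proof}

We turn to part 1 of Theorem \ref{thm:main}, with the notation of Section \ref{sec:test}. By Lemma \ref{lem:scales}, for small $\eta$ we have $u\to0$ and $\lambda\leq\zeta^{-50}$, and $R\geq1$ is bounded. The definition of $R$ gives, for $1\leq l\leq r\leq R$,
\begin{equation}\label{stages}
\lambda\zeta^l\varpi_{l-1}\leq\zeta^{-4};\qquad\frac{h_l}{D_{l-1}}=\zeta^3\lambda\zeta^l\varpi_{l-1}\leq\zeta^{-1};\qquad\lambda\zeta^l\varpi_l\varpi_{l-1}\leq\varpi_r,
\end{equation}
as well as
\begin{equation}\label{DR}
\zeta^{-11}\lambda^{-1/\fm}\leq D_R/\epsilon\leq\lambda^{-1/\fm}.
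\end{equation}
Since $u/\epsilon=K\lambda^{-1/(1+\beta)}$, Lemma \ref{lem:scales} shows that $D_R/u\leq\zeta^{300}K^{-\fm/(1+\beta)}$. Hence $D_R=\mathrm{o}(u)$ for small $\eta$.

Take $v=\epsilon\zeta^{1/2}$. The graph of visible jumps has mean degree $\lesssim\Delta v^{-\beta}\leq\zeta^{-\beta/2}$. Thus the expected number of connected sets of $p$ visible jumps meeting $\{1,\dots,n\}$ is $\mathrm{O}(n\zeta^{-p\beta/2})$ for fixed $p$. Together with \eqref{noise} for $z=1$, this yields a constant $Q_0$ for which the event
\[
\Omega_n:=\Big\{\max_{1\leq k\leq n}|Y_k-V_k|\leq h_1/8\Big\}\cap\{\text{all components meeting }[1,n]\text{ have}\leq Q_0\text{ jumps}\}
\]
has probability tending to one, uniformly over $\mathfrak{A}$.

A \textit{cluster} is a connected set $\cC$ of at most $Q_0$ visible jumps. For a cluster, $V_k$ is computed from its own jumps. Let $\theta(\cC)=\infty$ if $\cC$ contains a long jump. Otherwise, let $\theta(\cC)$ be the sum of the absolute sizes of all its jumps except the largest. We will use the following elementary observation:
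\begin{itemize}
\item[($\star$)] If $\theta(\cC)<u/4\leq|V_k|$, then $k$ is an end of the largest jump. Its other end $k'$ satisfies $|k-k'|\leq m$ and $|V_k+V_{k'}|\leq\theta(\cC)$. All remaining vertices have $|V|<u/4$.
\end{itemize}
Let $\mathfrak{M}$ be the measure on clusters whose restriction to clusters of $p$ jumps is $1/p!$ times the $p$-fold product of the jump intensity. Different components consist of different jumps, so \eqref{mecke} gives, for $F\geq0$,
\begin{equation}\label{components}
\E\sum F(\cC_1,\dots,\cC_p)\leq\int F\,\dd\mathfrak{M}^{\otimes p},
\end{equation}
where the sum is over distinct components that are clusters. Write
\[
\ell(h):=hu^{-1-\beta};\qquad\tau(h):=\Delta h^{-\beta},
\]
so that $\ell(h_r)=\lambda\zeta^r$ and $\tau(h_r)\leq\varpi_r$.

\begin{lemma}\label{lem:cluster}
Let $k\in\mathbb{Z}$ and $0<h\leq u/8$. Let $I\subset\{u/4\leq|y|\leq4u\}$ and $J\subset\{|y|\geq h\}$ be intervals. The $\mathfrak{M}$-measure of the clusters with $V_k\in I$ is $\lesssim\Delta\ell(|I|)$. Each of the following additional requirements multiplies this bound by the factor indicated:
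\begin{enumerate}
\item[(a)] $h\leq\theta(\cC)<\infty$: factor $\tau(h)$.
\item[(b)] $\theta(\cC)=\infty$: factor $\alpha$.
\item[(c)] Some $j\neq k$ has $|V_j|\geq u/4$ and $V_k+V_j\in J$: factor $\tau(h)|J|/h$.
\item[(d)] Some $j\neq k$, not joined to $k$ by a jump, has $|V_k+V_j|\leq h$: factor $\Delta\ell(h)$.
\end{enumerate}
\end{lemma}

\begin{proof}
There are boundedly many shapes of clusters rooted at $k$. For a given shape, sum over the positions of the vertices. By \eqref{areas} this yields a factor $\mathrm{O}(\Delta)$ for each jump, and $\mathrm{O}(\alpha\Delta)$ for a jump required to be long. A jump of unrestricted size therefore contributes $\Delta\nu(|x|>v)\lesssim1$.

If $V_k\in I$, some jump $e$ at $k$ has $|x_e|\geq u/(4Q_0)$. Given the other sizes, $x_e$ lies in an interval of length $|I|$, and $f(x_e)\lesssim u^{-1-\beta}$. This proves the first bound and (b). In case (a), two jumps have absolute size at least $h/Q_0$, and one of them differs from $e$.

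In case (c), some jump $e'$ with exactly one end in $\{j,k\}$ has $|x_{e'}|\geq h/Q_0$. At the other vertex of $\{j,k\}$ there is a jump $e$ with $|x_e|\geq u/(4Q_0)$. The affine map $(x_e,x_{e'})\mapsto(V_k,V_k+V_j)$ has determinant $\pm1$, so these two sizes contribute $\lesssim|I||J|u^{-1-\beta}h^{-1-\beta}$. Case (d) is the same, with one jump of size $\gtrsim u$ at $k$ and another at $j$.
\end{proof}

We next describe how an index can survive $r$ stages. An \textit{$r$-chain from $z$} consists of clusters $\cC_1,\dots,\cC_p$, vertices $z_d$ of $\cC_d$ with $z_1=z$ and $u/4\leq|V_{z_d}|\leq4u$, and integers $r+1=l_0>l_1>\dots>l_{p-1}\geq1$. We require that, for $d<p$,
\[
h_{l_d}/2\leq\theta(\cC_d)\leq h_r;\qquad|z_{d+1}-z_d'|\leq m;\qquad|V_{z_d'}+V_{z_{d+1}}|\leq2h_{l_d},
\]
with $z_d'$ as in ($\star$). We also require that $l_{p-1}=1$ or $\theta(\cC_p)\geq h_{l_{p-1}-1}/2$. Note that
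\begin{equation}\label{chainrange}
|z_d-z|\leq2Rm;\qquad|V_{z_d}-V_z|\leq3Rh_r.
\end{equation}

\begin{lemma}\label{lem:chain}
Let $0\leq r\leq R$.
\begin{enumerate}
\item On $\Omega_n$, let $z\in U_r$ be within distance $2m$ of an interior index, with $u/2\leq|Y_z|\leq3u$. Then there is an $r$-chain from $z$ that consists of distinct components and has $z_2,\dots,z_p\notin U_r$.
\item For given $z$ and an interval $I$, the $r$-chains from $z$ with $V_z\in I$ have total measure $\lesssim\Delta\ell(|I|)(\varpi_r+\alpha)$ under the measures $\mathfrak{M}^{\otimes p}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that $z_d\in U_{l_{d-1}-1}$ has been found, and let $\cC_d$ be its component. We stop if $l_{d-1}=1$ or $\theta(\cC_d)\geq h_{l_{d-1}-1}/2$. Otherwise ($\star$) provides a neighbour $z_d'$ with $|Y_{z_d}+Y_{z_d'}|\leq h_{l_{d-1}-1}$. Since $z_d$ survives stage $l_{d-1}-1$, the index $z_d'$ was removed at an earlier stage $l_d$. It was removed together with a neighbour $z_{d+1}\in U_{l_d-1}$ such that $|Y_{z_d'}+Y_{z_{d+1}}|\leq h_{l_d}$. Since $z_d$ survives stage $l_d$, we have $|Y_{z_d}+Y_{z_d'}|>h_{l_d}$, and hence $\theta(\cC_d)\geq h_{l_d}/2$.

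The index $z_{d+1}$ differs from $z_d'$. It also differs from $z_1,\dots,z_d,z_1',\dots,z_{d-1}'$, because these survive stage $l_d$. By ($\star$), it lies in a new component. By \eqref{chainrange}, the construction stays inside the sample and inside the required range of sizes. This proves part 1.

For part 2, fix the integers $l_d$ and integrate over $\cC_p,\dots,\cC_1$ in this order, using Lemma \ref{lem:cluster}. Given $\cC_d$, there are $\mathrm{O}(1/\Delta)$ choices of $z_{d+1}$, and $V_{z_{d+1}}$ lies in an interval of length $4h_{l_d}$. We obtain the bound
\[
\Delta\ell(|I|)\,(\varpi_{l_{p-1}-1}+\alpha)\prod_{d<p}\lambda\zeta^{l_d}\varpi_{l_d},
\]
and the claim follows from \eqref{stages}.
\end{proof}

\begin{proof}[Proof of part 1 of Theorem \ref{thm:main}]
We work on $\Omega_n$ and bound expectations by means of \eqref{components}.

\textbf{Step 1: Level.} Here $\alpha=0$. By Lemma \ref{lem:chain}, the mean of $\#(\mathcal{K}\cap U_r)$ is $\lesssim n\Delta\ell(u)\varpi_r=N\varpi_r$. Hence (B) has probability $\mathrm{O}(1/\zeta)$.

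We now count the pairs $i,j$ satisfying (A). By Lemma \ref{lem:cluster}(d), those lying in one component have expected number $\lesssim N\lambda\zeta\Delta$. This tends to zero because $N\Delta\leq\Delta/\rho^*\leq1$.

Let $i$ and $j$ lie in distinct components $\cC$ and $\cC'$. Put $\mathfrak{d}(i):=\infty$ if $\theta(\cC)\geq u/8$, and $\mathfrak{d}(i):=|Y_i+Y_{i'}|$ otherwise. Define $\mathfrak{d}(j)$ in the same way. By symmetry we may assume that $\mathfrak{d}(i)\leq\mathfrak{d}(j)$. Since $i$ is lonely, $\mathfrak{d}(i)>D_0$. Also, $\mathfrak{d}(i)>D_r$ implies that both $\theta(\cC)$ and $\theta(\cC')$ are at least $D_r/2$. Using Lemma \ref{lem:cluster}(a) twice, with $|V_i+V_j|\leq2h_1$, we see that the configurations $(i,j,\cC,\cC')$ with this property have measure
\begin{equation}\label{twocorrupt}
\lesssim N\lambda\zeta\,\tau(D_r)^2.
\end{equation}
This bound, with $r=R$, covers the case $\mathfrak{d}(i)>D_R$.

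Suppose now that $D_{r-1}<\mathfrak{d}(i)\leq D_r$ for some $1\leq r\leq R$. Since $i$ is lonely, $i'\notin U_r$. Thus $i'$ was removed at some stage $l\leq r$, together with a neighbour $z\in U_{l-1}$. Take an $(l-1)$-chain from $z$ as in Lemma \ref{lem:chain}. By \eqref{chainrange}, its vertices satisfy $|V_{z_d}+V_{i'}|\leq3h_r$. As $h_r=\mathrm{o}(D_{r-1})$, none of them is $i$ or $i'$. By ($\star$), the chain does not contain $\cC$. There are two possibilities.

If the chain does not contain $\cC'$ either, we integrate over it first. By Lemma \ref{lem:chain}, this multiplies the bound \eqref{twocorrupt} for $D_{r-1}$ by $\lambda\zeta^l\varpi_{l-1}$.

If the chain contains $\cC'$, some vertex $k$ of $\cC'$ satisfies $|V_k+V_{i'}|\leq3h_r$. We then forget the chain and integrate over $\cC$ first. Given $\cC'$, $j$ and $k$, the value $V_i$ is confined to an interval of length $4h_1$. The value $V_i+V_{i'}$ is confined to an interval of length $10h_r$ and has modulus at least $D_{r-1}/2$. By Lemma \ref{lem:cluster}(c), we obtain the bound \eqref{twocorrupt} for $D_{r-1}$ multiplied by $h_r/D_{r-1}$.

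Both multipliers are at most $\zeta^5\lambda\zeta^{r(1-\beta)^+}$. Moreover, $\tau(D_{r-1})^2\leq\zeta^{20}q^2\lambda^{2\beta}\zeta^{-2r\beta^2}$. With \eqref{DR}, the expected number of pairs in distinct components is therefore
\[
\lesssim\zeta^{45}Nq^2\Big\{\lambda^{1+2\beta/\fm}+\lambda^{2+2\beta}\max_{r\leq R}\zeta^{r[(1-\beta)^+-2\beta^2]}\Big\}.
\]
Each term in braces is at most $\lambda^{(1+\beta)/\fm}$. For the first, this follows from $\fm\geq1-\beta$. For the second, it is clear when $\beta\geq1/2$. When $\beta<1/2$, use $\zeta^r\leq\lambda^{-1/(1-\beta)}$ and
\[
2+2\beta-\frac{1-\beta-2\beta^2}{1-\beta}=\frac{1+\beta}{1-\beta}.
\]
The bound is thus $\lesssim\zeta^{45}N(u)\pi(u)\leq\zeta^{-5}N(u_c)\pi(u_c)\to0$.

\textbf{Step 2: Power.} Let $a\in\mathcal{H}_1(n^\eta\rho^*)$. Then $\alpha N\geq\alpha'N\gtrsim\zeta$. Call a long jump $(i,j,x)$ a \textit{candidate} if $n/3\leq i\leq2n/3$ and $5u/4\leq x\leq7u/4$. The number of candidates is Poisson with mean $\gtrsim\alpha N$. The number of those with $j-i\leq m'$ is Poisson with mean $\gtrsim\alpha'N$.

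By \eqref{mecke}, a candidate may be regarded as a jump added to an independent copy of the process. By Markov's inequality, a property that fails with probability $\mathrm{o}(1)$ in this sense is shared by all but a vanishing proportion of the candidates of either kind. In particular, a candidate forms a component by itself with probability $1-\mathrm{O}(\zeta^{-\beta/2})$, and we consider only such candidates.

Let $r_0$ be the smallest $r\leq R$ with $\zeta^2\varpi_r\leq\alpha$, and let $r_0=R$ if there is none. We claim that the interior ends of a candidate belong to $U_{r_0}$ with probability $1-\mathrm{o}(1)$. If they do not, let $l\leq r_0$ be the first stage at which one of them is removed, together with a neighbour $z\in U_{l-1}$. Take an $(l-1)$-chain from $z$ as in Lemma \ref{lem:chain}. This chain avoids the candidate. Indeed, $z\notin\{i,j\}$ because $j-i>m$, the vertices $z_2,z_3,\dots$ are removed before stage $l$, and a non-interior $j$ is too far from $i$ to be reached. By Lemma \ref{lem:chain} and \eqref{stages}, such a chain exists with probability
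\[
\lesssim\sum_{l\leq r_0}\lambda\zeta^l(\varpi_{l-1}+\alpha)\lesssim\zeta^2\sum_{l\leq r_0}\lambda\zeta^l\varpi_{l-1}\lesssim\zeta^{-2}.
\]
This proves the claim.

If $\alpha\geq\zeta^2\varpi_R$, it follows that $\#(\mathcal{K}\cap U_{r_0})\gtrsim\alpha N\geq\zeta^2N\varpi_{r_0}$ with probability tending to one. Hence (B) occurs.

If $\alpha<\zeta^2\varpi_R$, consider a candidate with $j-i\leq m'$ and $i,j\in U_R$. If one of its ends is not lonely, then for some $r$ it has a neighbour $z\in U_r$ that matches it within $D_r$. As before, the $r$-chain from $z$ avoids the candidate. This has probability $\lesssim\sum_r\ell(D_r)(\varpi_r+\alpha)\lesssim\zeta^{-1}$. Hence (A) occurs with probability tending to one. All these estimates are uniform in $a$.
\end{proof}

\subsection{Proof of the lower bounds}

Throughout this part, $a_0(s):=(1-s/T)^+$ and $\phi_0:=T^{-1}\mathbf{1}_{(0,T)}$.

\begin{proof}[Proof of part 1 of Proposition \ref{prop:grid}]
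For some $c_1>0$, the interval $[T-c_1\Delta,T+c_1\Delta]$ lies between two consecutive grid points. Let $h$ be Lipschitz and supported on $[-1,1]$, with $h(y)=1-y$ on $[0,1]$ and $\int h=0$. For small $c>0$, the function $a(s)=a_0(s)+c\Delta h((s-T)/(c_1\Delta))$ belongs to $\mathcal{H}_1(c\Delta)$. It has the same areas \eqref{areas} as $a_0$, so the sample has the same law under $a$ and under $a_0$.
\end{proof}

The remaining lower bounds all use one family of alternatives. Let $c_1:=\min\{T,T'-T\}/10$ and
\[
I_1=[0,c_1];\quad I_2=[4c_1,5c_1];\quad J_1=[T-2c_1,T-c_1];\quad J_2=[T+2c_1,T+3c_1].
\]
Given $\vartheta\in\R$, the symbols $s_k,s_k'$ and $t_k,t_k'$ denote independent uniform variables on $\vartheta+I_k$ and $\vartheta+J_k$, respectively. Let $\phi_{kl}$ be the density of $t_l-s_k$. Then $\phi_{12}$ is supported in $(T,T')$, and the other three densities are supported in a compact subset of $(0,T)$. For small $\rho>0$,
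\[
\phi_\rho:=\phi_0+\rho(\phi_{12}+\phi_{21}-\phi_{11}-\phi_{22})\geq\phi_0/2
\]
defines an element of $\mathcal{H}_1(\rho)$. Let $P_\rho$ be the corresponding law of the sample. Since $\mathcal{R}_n(\rho)\geq1-\|P_\rho-P_0\|_{\mathrm{TV}}$, it suffices to bound this total variation norm.

Put $\mathbf{e}_s:=(\mathbf{1}_{s\leq k\Delta})_{k=0}^n$ and $\mathbf{e}_{s,t}:=\mathbf{e}_s-\mathbf{e}_t$. We identify $(s,t,x)$ with the jump $(\lceil s/\Delta\rceil,\lceil t/\Delta\rceil,x)$, whose contribution to the sample is $x\mathbf{e}_{s,t}$. The characteristic exponent of $P_\rho$ is
\begin{equation}\label{exponent}
z\mapsto\iint_{s<t}\psi(\langle z,\mathbf{e}_{s,t}\rangle)\phi_\rho(t-s)\dd s\dd t.
\end{equation}
Let $Z_c$ be the law obtained by replacing $\phi_\rho$ by $c\phi_0$, and let $\mu$ be the intensity of its jumps. Products of measures on $\R^{n+1}$ will denote convolutions, and $1$ is the unit mass at the origin. For a signed measure $\mathsf{M}$, set $\|\mathsf{M}\|_c:=\|\mathsf{M}Z_c\|_{\mathrm{TV}}$. This quantity does not increase when $\mathsf{M}$ is multiplied by a probability measure, and
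\begin{equation}\label{submult}
\|\mathsf{M}\mathsf{M}'\|_{c+c'}\leq\|\mathsf{M}\|_c\|\mathsf{M}'\|_{c'}.
\end{equation}
Our estimates hold for every fixed $c>0$, and we omit this index.

Let $\sI_k(x)$ and $\sJ_k(x)$ be the laws of $x\mathbf{e}_{s_k}$ and $-x\mathbf{e}_{t_k}$, and put
\[
\mathsf{D}_\vartheta(x):=(\sI_1(x)-\sI_2(x))(\sJ_2(x)-\sJ_1(x)).
\]
Let $F\in\mathcal{C}_c^\infty(\R^{n+1})$ with $|F|\leq1$. Differentiating \eqref{exponent} and using Fourier inversion gives
\begin{equation}\label{derivative}
\frac{\dd}{\dd\rho}\langle P_\rho,F\rangle=\int_{-T'}^{S}\Big\{b^2\langle P_\rho,\partial_{\mathbf{p}_\vartheta}\partial_{\mathbf{q}_\vartheta}F\rangle+\int\langle\mathsf{D}_\vartheta(x)P_\rho,F\rangle\nu(\dd x)\Big\}\dd\vartheta,
\end{equation}
where $\mathbf{p}_\vartheta:=\E(\mathbf{e}_{s_1,t_1}-\mathbf{e}_{s_2,t_1})$ and $\mathbf{q}_\vartheta:=\E(\mathbf{e}_{s_2,t_2}-\mathbf{e}_{s_2,t_1})$. The drift and compensator terms cancel because $\mathbf{e}_{s_1,t_2}+\mathbf{e}_{s_2,t_1}=\mathbf{e}_{s_1,t_1}+\mathbf{e}_{s_2,t_2}$. The law $Z_{1/2}$ is a convolution factor of $P_\rho$. Hence it suffices to bound the right-hand side of \eqref{derivative} with $Z_{1/2}$ in place of $P_\rho$, uniformly over $F$ with $|F|\leq1$ and bounded derivatives.

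The Gaussian term in \eqref{derivative} is $\mathrm{O}(\sqrt S)$. To see this, write the Gaussian part of $Z_{1/2}$ as a multiple of $\int\mathbf{e}_{s,t}W(\dd s,\dd t)$, with $W$ a white noise on $\{0<t-s<T\}$. The vectors $\mathbf{p}_\vartheta$ and $\mathbf{q}_\vartheta$ are integrals of $\mathbf{e}_{s,t}$ against bounded functions $g_\vartheta$ and $g'_\vartheta$ supported in this strip. Two integrations by parts turn the term into a multiple of
\[
\E\Big[F\int_{-T'}^S\big(W(g_\vartheta)W(g_\vartheta')-\E[W(g_\vartheta)W(g_\vartheta')]\big)\dd\vartheta\Big].
\]
The integrand is centred and $T$-dependent in $\vartheta$, with bounded variance. The Cauchy--Schwarz inequality gives the claim.

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:finite}]
Since $\|\mathsf{D}_\vartheta(x)\|\leq4$, relation \eqref{derivative} gives $\|P_\rho-P_0\|_{\mathrm{TV}}\lesssim\rho(\sqrt S+S\nu(\R))$.
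\end{proof}

From now on Assumption \ref{as:seed} is in force. The next two lemmas say that small shifts of the sample are hard to notice, and so are additional jumps of a kind that is already plentiful. The first is proved in the appendix.

\begin{lemma}\label{lem:shift}
For $|t-s|\leq T'$ and $y\in\R$, we have $\|\delta_{y\mathbf{e}_{s,t}}-1\|\lesssim|y|/\epsilon$.
\end{lemma}

\begin{lemma}\label{lem:plant}
Fix $p$ and let $g\in L^1(\mu^{\otimes p})$. Let $\mathsf{M}$ be the image of $g\,\dd\mu^{\otimes p}$ under the map that sends $p$ jumps to the sum of their contributions. For $B\subset\{1,\dots,p\}$, let $g_B$ be obtained from $g$ by integrating out the variables outside $B$. Then
\begin{equation}\label{plant1}
\Big\|\mathsf{M}-\int g\,\dd\mu^{\otimes p}\Big\|^2\lesssim\sum_{B\neq\emptyset}\int g_B^2\,\dd\mu^{\otimes B}.
\end{equation}
In particular, suppose that $g$ is the joint density of $p$ random jumps, each with marginal density $\lesssim\mathsf{b}_1$. Suppose also that, for $l\geq2$, the $l$th jump has conditional density $\lesssim\mathsf{b}_l$ given its predecessors, where $\mathsf{b}_l\geq1$. Then
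\begin{equation}\label{plant2}
\|\mathsf{M}-1\|^2\lesssim\mathsf{b}_1\mathsf{b}_2\cdots\mathsf{b}_p.
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{mecke}, $\langle\mathsf{M}Z_c,F\rangle=\E[FU]$, where $U$ is the sum of $g$ over the $p$-tuples of distinct jumps of $Z_c$. Since $\E U=\int g\,\dd\mu^{\otimes p}$, the left-hand side of \eqref{plant1} is at most $\mathrm{Var}\,U$. Expand $U^2$ according to which jumps the two tuples share, and apply \eqref{mecke} again. The terms with no common jump give $(\E U)^2$. Every other term is an inner product of some $g_B$ with some $g_{B'}$, up to a permutation of the variables. This proves \eqref{plant1}. In the second situation, each $g_B$ is a probability density that is $\lesssim\mathsf{b}_1\cdots\mathsf{b}_p$.
\end{proof}

Densities with respect to $\mu$ will be bounded by the following rule. Consider a jump $(s_k,t_l,x)$ with $(k,l)\neq(1,2)$, whose size lies in $(0,y]$, $y\leq1$, and has Lebesgue density $\lesssim1/d$. Its $\mu$-density is $\lesssim y^{1+\beta}/d$. Prescribing one of its two times multiplies this bound by $1/\Delta$. Averaging over a uniform $\vartheta\in[-T',S]$ multiplies it by $1/S$. When bounding a conditional density, we may condition on additional variables.

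\begin{proof}[Proof of part 2 of Theorem \ref{thm:main}]
Let $\zeta=n^{\eta/101}$ and $\delta:=\epsilon/\zeta$. We show that \eqref{derivative} is $\mathrm{O}(\zeta^{31}/\rho^*)$, which proves the result. The Gaussian term is $\mathrm{O}(1/\rho^*)$ by Lemma \ref{lem:scales}. The jumps with $|x|>u_c\zeta^{-9/\beta}$ contribute $\lesssim\zeta^9N(u_c)=\zeta^9/\rho^*$. Among the other jumps we treat $x>0$. Negative ones, if present, are treated in the same way.

We cover the remaining sizes by $(0,\delta]$ and by $\mathrm{O}(\log n)$ shells $(u,2u]$, where $u=2^k\delta\leq u_c\zeta^{-9/\beta}$ and $k\geq0$. In this proof $u$ denotes the left end of a shell, $\lambda=\lambda(u)$ and $N=N(u)$. It suffices to show that each piece contributes $\mathrm{O}(\zeta^{30}/\rho^*)$.

We use two devices. First, let $\mathsf{W}$ be a probability measure with $\|1-\mathsf{W}\|\lesssim1/\zeta$. By \eqref{submult},
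\begin{equation}\label{insert}
\Big\|1-\sum_{j=1}^Q(-1)^{j-1}\binom Qj\mathsf{W}^j\Big\|=\|(1-\mathsf{W})^Q\|\lesssim\zeta^{-Q}.
\end{equation}
We fix $Q\geq3$ so large that $S\delta^{-\beta}\zeta^{-Q}\leq1$. Errors of this size then contribute $\mathrm{O}(1)$ to any shell. The coefficients in \eqref{insert} are bounded and add up to one. Thus, in order to bound a mixture of measures, or its distance from $1$, it is enough to do so after \textit{inserting} a factor $\mathsf{W}^j$, for each $1\leq j\leq Q$. Here $\mathsf{W}$ may depend on the mixing variables.

Second, given a bounded number of jumps, let $\mathsf{W}$ be the law of the change in their contribution when independent uniform variables on $[0,\delta]$ are added to their sizes. Lemma \ref{lem:shift} gives $\|1-\mathsf{W}\|\lesssim\delta/\epsilon$. Inserting $\mathsf{W}^j$ adds to the sizes independent variables on $[0,Q\delta]$ with density at most $1/\delta$. We call this \textit{jittering}.

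\textbf{Step 1: Shells with $u\leq u_*\zeta^{-3}$.} Here $\mathsf{b}:=u^{1+\beta}/\delta\leq\zeta^{-2}$. Fix $\vartheta$ and $x\in(u,2u]$, and omit the argument $x$. By Lemma \ref{lem:shift} and \eqref{plant2}, $\|1-\sI_2\sJ_1\|\lesssim\delta/\epsilon+\sqrt{\mathsf{b}}\lesssim1/\zeta$. We insert powers of this measure and use the identity
\[
\mathsf{D}_\vartheta\,(\sI_2\sJ_1)^j=(\sI_1\sJ_1-\sI_2\sJ_1)(\sI_2\sJ_2-\sI_2\sJ_1)(\sI_2\sJ_1)^{j-1}.
\]
No long jump appears on the right. After jittering, this is the measure $\mathsf{M}$ of Lemma \ref{lem:plant} for a kernel $g_1\otimes\dots\otimes g_{j+1}$, where $|g_l|\lesssim\mathsf{b}$, $\int|g_l|\dd\mu\leq2$ and $\int g_1\dd\mu=\int g_2\dd\mu=0$. Only the sets $B\supset\{1,2\}$ contribute to \eqref{plant1}. The kernels attached to $(\vartheta,x)$ and $(\vartheta',x')$ have disjoint supports unless $|\vartheta-\vartheta'|\leq T$ and $|x-x'|\leq Q\delta$.

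Let $\sigma$ be a probability measure on the shell that gives mass at most $\varsigma$ to each interval of length $\delta$. Then \eqref{plant1} yields
\begin{equation}\label{dense}
\Big\|\iint\mathsf{D}_\vartheta(x)\,\dd\vartheta\,\sigma(\dd x)\Big\|\lesssim\mathsf{b}\sqrt{S\varsigma}+S\zeta^{-Q}.
\end{equation}
Take $\sigma$ proportional to $\nu$, so that $\varsigma\lesssim\delta/u$. The shell contributes
\[
\lesssim u^{-\beta}\mathsf{b}\sqrt{S\delta/u}=\sqrt{Su/\delta}\leq\sqrt{SK}\leq1/\rho^*.
\]

\textbf{Step 2: The interval $(0,\delta]$.} Let $\Phi(x):=\int\langle\mathsf{D}_\vartheta(x)Z_{1/2},F\rangle\dd\vartheta$. This function is smooth, and $\Phi(0)=\Phi'(0)=0$. Lemma \ref{lem:shift} and \eqref{submult} bound its differences of order $Q$, so that $|\Phi^{(Q)}|\lesssim S\epsilon^{-Q}\leq\delta^{\beta-Q}$. By \eqref{dense} for point masses, $|\Phi|\lesssim\sqrt S\delta^\beta$ on $(\delta,2\delta]$.

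It follows that the Taylor polynomial of $y\mapsto\Phi(\delta y)$ at zero, of degree $Q-1$, is $\mathrm{O}(\sqrt S\delta^\beta)$ on $(1,2]$. Its coefficients then satisfy the same bound. Hence $|\Phi(x)|\lesssim\sqrt S\delta^\beta(x/\delta)^2$ on $(0,\delta]$, and $\int_0^\delta|\Phi|\dd\nu\lesssim\sqrt S$.

\textbf{Step 3: Reduction for the shells with $u>u_*\zeta^{-3}$.} Such shells occur only if $u_c>u_*$, so that $\rho^*=\pi(u_c)$. They satisfy $\lambda_c\leq\lambda\leq\zeta^9$. Let $\vartheta$ be uniform on $[-T',S]$, and let $x$ have the law proportional to $\nu$ on the shell. The shell contributes
\[
\lesssim N\sum_{k,l}\|\E[\sI_k(x)\sJ_l(x)]-1\|.
\]
For $(k,l)\neq(1,2)$ the norm is $\lesssim N^{-1/2}$ by \eqref{plant2}, and $\sqrt N\leq\zeta^3\sqrt{SK}\leq\zeta^3/\rho^*$. It remains to hide the long jump, that is, to show that
\begin{equation}\label{goal}
N\,\|\E[\sI_1(x)\sJ_2(x)]-1\|\lesssim\zeta^{30}/\rho^*.
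\end{equation}

\textbf{Step 4: Proof of \eqref{goal} for $\beta\geq1/2$.} Let $G:=\zeta^{10}\epsilon/\lambda$. Since $K^{-1/2}\leq\lambda\leq\zeta^9$, for small $\eta$ we have $\epsilon\leq G\leq u_*\zeta^{-3}\leq u$. In particular, $G^\beta\leq G^{1+\beta}/\delta\leq\zeta^{-2}$.

Given $(\vartheta,x)$, let $\mathsf{W}$ be the law of the contribution of the two jumps $(s_2,t_1,x+y)$ and $(s_2',t_1',y)$, with $y$ uniform on $[G,2G]$. After jittering, their marginal densities are $\lesssim u^{1+\beta}/G+G^\beta\lesssim\zeta^{-2}$. The second has conditional density $\lesssim G^{1+\beta}/\delta\leq1$. Hence $\|1-\mathsf{W}\|\lesssim1/\zeta$, and we may insert $\mathsf{W}^j$.

We combine the long jump with the first inserted pair through the identity
\[
x\mathbf{e}_{s_1,t_2}+(x+y)\mathbf{e}_{s_2,t_1}+y\mathbf{e}_{s_2',t_1'}=x\mathbf{e}_{s_1,t_1}+x\mathbf{e}_{s_2,t_2}+y\mathbf{e}_{s_2,t_1'}+y\mathbf{e}_{s_2',t_1}.
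\]
None of the four jumps on the right is long. List them in this order, followed by the other $j-1$ pairs, and jitter all sizes. With $(\vartheta,x)$ random again, \eqref{plant2} applies with
\[
\mathsf{b}_1=\frac1N;\quad\mathsf{b}_2=\frac{\zeta^9}{\lambda};\quad\mathsf{b}_3=\frac{G^\beta}{\Delta};\quad\mathsf{b}_4=\frac{G^{1+\beta}}{\delta\Delta};\quad\mathsf{b}_l=1\text{ for }l\geq5.
\]
The product of these numbers is at most $\zeta^{60}/(Nq^2\lambda^{2+2\beta})=\zeta^{60}/(N\pi(u))$. Therefore, the left-hand side of \eqref{goal} is $\lesssim1+\zeta^{30}\sqrt{N(u)/\pi(u)}$. The ratio $N(u)/\pi(u)$ increases with $u$ and equals $(\rho^*)^{-2}$ at $u_c$. This proves \eqref{goal}.

\textbf{Step 5: Proof of \eqref{goal} for $\beta<1/2$.} By Lemma \ref{lem:scales}, we have $b=0$, $\Delta=\epsilon^\beta$ and $\rho^*=\lambda_c^{(1+\beta)/(1-\beta)}$. Put $\omega:=u_c/u$, so that
\[
N=\omega^\beta/\rho^*;\qquad\lambda=\lambda_c\omega^{1+\beta}\leq\zeta^9\leq\omega^\beta.
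\]
Write $\mathsf{M}\approx\mathsf{M}'$ if $\|\mathsf{M}-\mathsf{M}'\|\lesssim\omega^{-\beta}$. This relation is preserved by mixing and by multiplication with probability measures. It suffices to show that $\E[\sI_1(x)\sJ_2(x)]\approx1$.

In this step we do not use \eqref{insert}. We jitter instead by one uniform variable on $[0,\delta']$ per jump, where $\delta':=\epsilon\omega^{-\beta}$. By Lemma \ref{lem:shift}, this preserves $\approx$. Let $G:=\epsilon\lambda_c^{-1/(1-\beta)}/\omega$. By Lemma \ref{lem:scales},
\begin{equation}\label{Gfacts}
\lambda(G/\epsilon)^{1-\beta}=\omega^{2\beta};\qquad\epsilon\leq G\leq u_*/\omega\leq u;\qquad G^{1+\beta}/\delta'\leq1/\omega.
\end{equation}

Fix $\vartheta$ and abbreviate $\sI=\sI_2$ and $\sJ=\sJ_1$. We claim that, for every fixed $C$,
\begin{equation}\label{additive}
\sI(y)\sJ(y)\approx1;\qquad\sI(y+y')\approx\sI(y)\sI(y');\qquad\sJ(y+y')\approx\sJ(y)\sJ(y'),
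\end{equation}
uniformly over $0\leq y\leq CG$ and $0\leq y'\leq2G$. The first relation follows from jittering, \eqref{plant2} and \eqref{Gfacts}. For $y'\leq\delta'$, the other two follow from Lemma \ref{lem:shift}.

Suppose that they hold for $y'\leq d$, where $\delta'\leq d\leq2G$, and let $y'\leq\min\{d\omega^{1/2-\beta},2G\}$. Let $y_1,y_2$ be independent and uniform on $[0,d]$. Consider the jumps $(s_2,t_1,y+y_1)$ and $(s_2,t_1',y'+y_2)$, which have a common birth. Their marginal densities are $\lesssim G^{1+\beta}/d\leq\delta'/(\omega d)$. The conditional density of the second is
\[
\lesssim\frac{(y'+d)^{1+\beta}}{d\Delta}\lesssim\omega^{1-2\beta}(d/\epsilon)^\beta\leq\omega^{1-2\beta}d/\delta'.
\]
The product of these two bounds is $\omega^{-2\beta}$. Applying \eqref{plant2}, then the induction hypothesis, and then the first relation in \eqref{additive}, we get
\begin{align*}
1&\approx\E[\sI(y+y'+y_1+y_2)\sJ(y+y_1)\sJ(y'+y_2)]\\
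&\approx\sI(y+y')\sJ(y)\sJ(y')\,\E[\sI(y_1)\sJ(y_1)\sI(y_2)\sJ(y_2)]\approx\sI(y+y')\sJ(y)\sJ(y').
\end{align*}
Multiplication by $\sI(y)\sI(y')$, or by $\sJ(y+y')$, gives the two relations for this $y'$. Since $\omega\geq\zeta$ and $G/\delta'$ is at most a power of $n$, a bounded number of such steps proves \eqref{additive}.

Now let $y,y'$ be independent and uniform on $[G,2G]$. For fixed $(\vartheta,x)$, apply \eqref{plant2} to the jumps $(s_2,t_1,x+y)$ and $(s_2,t_1',y')$, with $\mathsf{b}_1=\epsilon/(\lambda G)+G^\beta$ and $\mathsf{b}_2=(G/\epsilon)^\beta$. By \eqref{Gfacts}, $\mathsf{b}_1\mathsf{b}_2\leq\omega^{-2\beta}+\omega^{-1}$. Together with \eqref{additive}, this gives
\[
1\approx\E[\sI(x+y+y')\sJ(x+y)\sJ(y')]\approx\E[\sI(x+y+y')\sJ(x+y)\sI(y)\sJ(y+y')].
\]
Multiply by $\sI_1(x)\sJ_2(x)$. The right-hand side becomes the law of the contribution of the four jumps
\[
(s_1,t_1,x);\qquad(s_2,t_2,x);\qquad(s_2',t_1,y);\qquad(s_2,t_1',y+y'),
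\]
none of which is long. We jitter them and let $(\vartheta,x)$ be random again. Then \eqref{plant2} applies with $\mathsf{b}_1=1/N$, $\mathsf{b}_2=\omega^\beta/\lambda$ and $\mathsf{b}_3=\mathsf{b}_4=(G/\epsilon)^\beta$. The product of these numbers is
\[
\rho^*\lambda_c^{-1-2\beta/(1-\beta)}\omega^{-1-3\beta}=\omega^{-1-3\beta}\leq\omega^{-2\beta}.
\]
Hence $\E[\sI_1(x)\sJ_2(x)]\approx1$. This proves \eqref{goal} and completes the proof.
\end{proof}

\appendix
\section{Small shifts of the sample}

We prove Lemma \ref{lem:shift}. In the pure-jump case the shift is produced by slightly changing the sizes of many small jumps. The changes form a flow of bounded energy, in the sense of electrical networks (see \cite{LyP}).

Each $\mathbf{e}_{s,t}$ with $|t-s|\leq T'$ is a signed sum of boundedly many vectors of the same kind with $T/4\leq t-s\leq3T/4$. It is therefore enough to treat the latter case. Let $k:=\lfloor T/(20\Delta)\rfloor$, and choose sets $I\ni\lceil s/\Delta\rceil$ and $J\ni\lceil t/\Delta\rceil$ of $k$ consecutive integers. Under $Z_c$, every cell in $I\times J$ has area $c\Delta^2/T$.

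Let $\mathbf{v}_{ij}\in\R^{I\cup J}$ be the sum of the $i$th and $j$th coordinate vectors. The cells in $I\times J$ enter the sample through a linear function of $\mathbf{S}:=\sum_{I\times J}\xi_{ij}\mathbf{v}_{ij}$, and they are independent of all other cells. Let $\mathbf{z}_0$ be one of the vectors $\mathbf{v}_{ij}$. It suffices to show that the laws of $\mathbf{S}$ and $\mathbf{S}+y\mathbf{z}_0$ are within $\mathrm{O}(|y|/\epsilon)$ in total variation.

On the span of the $\mathbf{v}_{ij}$, the matrix $\mathcal{L}:=k^{-1}\sum_{I\times J}\mathbf{v}_{ij}\mathbf{v}_{ij}^\top$ has eigenvalues $1$ and $2$. If $b>0$, the Gaussian part of $\mathbf{S}$ has covariance $(cb^2k\Delta^2/T)\mathcal{L}$. Since $k\Delta^2\asymp\epsilon^2$, the claim follows.

Let $b=0$. Choose a probability density $\varrho$ whose square root is smooth with support in $(1/2,1)$, and put $\epsilon^{(r)}:=2^{-r}\epsilon$. By Assumption \ref{as:seed}, $f(x)$ dominates a constant multiple of $\sum_{r\geq1}(\epsilon^{(r)})^{-1-\beta}\varrho(x/\epsilon^{(r)})$. Hence the jumps in $I\times J$ contain families $\mathcal{E}_1,\mathcal{E}_2,\dots$ that are independent of each other and of the remaining jumps. The family $\mathcal{E}_r$ has a Poisson number of jumps in each cell, with mean $d_r/k$, where $d_r\asymp2^{r\beta}$. Their sizes are independent and have density $\varrho(\cdot/\epsilon^{(r)})/\epsilon^{(r)}$.

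For $e\in\mathcal{E}_r$, write $\mathbf{v}_e$ for the vector of its cell, and define recursively
\[
\mathfrak{f}_e:=\frac{\langle\mathcal{L}^{-1}\mathbf{z}_{r-1},\mathbf{v}_e\rangle}{d_r};\qquad\mathbf{z}_r:=\mathbf{z}_{r-1}-\sum_{e\in\mathcal{E}_r}\mathfrak{f}_e\mathbf{v}_e.
\]
Given $\mathbf{z}_{r-1}$, the last sum has mean $\mathbf{z}_{r-1}$. The formulas for the mean and the variance of a Poisson sum give
\[
\E\sum_{e\in\mathcal{E}_r}\mathfrak{f}_e^2\leq\frac{\E|\mathbf{z}_{r-1}|^2}{d_r};\qquad\E|\mathbf{z}_r|^2=2\,\E\sum_{e\in\mathcal{E}_r}\mathfrak{f}_e^2.
\]
Both quantities are thus at most $C^r2^{-\beta r^2/2}$.

Condition on the cells of all these jumps, and add $y\mathfrak{f}_e$ to the size of each $e\in\mathcal{E}_1\cup\dots\cup\mathcal{E}_r$. This changes $\mathbf{S}$ into $\mathbf{S}+y(\mathbf{z}_0-\mathbf{z}_r)$. The squared Hellinger distance is subadditive over products and jointly convex. Between the laws of these two vectors it is therefore
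\[
\lesssim\sum_{l=1}^r\frac{y^2}{(\epsilon^{(l)})^2}\,\E\sum_{e\in\mathcal{E}_l}\mathfrak{f}_e^2\lesssim\frac{y^2}{\epsilon^2},
\]
uniformly in $r$. Their total variation distance is then $\mathrm{O}(|y|/\epsilon)$. As $r\to\infty$, $\mathbf{z}_r\to0$ in probability, and total variation is lower semicontinuous under weak convergence. The lemma follows. \qed

\end{document}
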